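# Online Fair Division of Numerous Items with Fair Regret Below $d\sqrt T$

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner allocates $T$ sequentially arriving items among $N$ agents whose utilities are linear in $d$ features and are observed with noise. Allocations are judged by a weighted Gini function with weights $w_1\ge\dots\ge w_N$. Verma et al. (2024) bound the fair regret by $\tilde O(w_1d\sqrt T)$. In their model, where items come from an unknown distribution, we improve this for horizons above a polynomial threshold to
$$\tilde O\big(W_K\sqrt{dT}\big),\qquad W_K=(w_1^4+\dots+w_K^4)^{1/4},\quad K=\min\{d,\lceil N^{2/3}\rceil\}.$$
This is at most $\tilde O(w_1\min\{d^{1/4},N^{1/6}\}\sqrt{dT})$. For adaptively chosen items, we prove the same bound at every horizon with $K=\min\{d,N\}$. The latter bound is optimal up to logarithmic factors for every positive weight vector and long enough horizon. Both upper bounds extend to monotone Lipschitz goodness functions.

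## 1. Introduction

A platform that assigns users to service providers has to learn which matches are valuable while spreading that value among the providers. Most users appear only a few times, so it must generalize through features. Verma et al. (2024) formalize this task with a *goodness function* of the agents' accumulated utilities. Their *fair regret* compares each allocation with the one that would have raised this function the most. Their Theorem 1 bounds it by $\tilde O(w_1d\sqrt T)$.

An ordinary linear bandit with finitely many arms, obliviously chosen contexts and independent noise has regret $\tilde O(\sqrt{dT})$. In fair division, however, past noise determines which agents are poor, and hence which allocation is best. The independence behind the $\sqrt{dT}$ bound is therefore lost even when the items are independent. We ask: ***how much does this dependence on history have to cost?*** There are three obstacles.

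**① Confidence ellipsoids are too wide.** Their radius is of order $\sqrt d$. We split the estimation error into a part with a short confidence interval and a part that is small on average over the allocations made.

**② Agents matter unequally, and their ranks change.** An error about the $k$-th poorest agent costs at most $w_k$ per unit. We use a different split for each rank. Balancing the splits produces the $\ell_4$ norm of the weights.

**③ Independent items do not give independent data.** We build a second estimator whose precision accumulates separately for every possible item-agent pair. It narrows the $N$ agents down to $O(N^{2/3})$ contenders at an affordable cost.

Our contributions are as follows.

- **Arbitrary items.** The minimax fair regret is $\tilde\Theta(W_{\min\{d,N\}}\sqrt{dT})$ for positive weights and long horizons (Theorems 1 and 2). For $w_k=\rho^{k-1}$ with fixed $\rho<1$, the upper bound is $\tilde O(\sqrt{dT})$.
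- **Independent items.** In the model of Verma et al., $N$ can be replaced by $N^{2/3}$ (Theorem 3). The worst-case dependence on the number of agents drops to $N^{1/6}$, below the $N^{1/4}$ that adaptive items force.
- **Other goodness functions.** The upper bounds use only coordinatewise monotonicity and Lipschitz continuity.

### 1.1 Related Work

**Online fair division.** Yamada et al. (2024) and Procaccia et al. (2024) learn utilities for finitely many item types. The feature-based model and the regret studied here are those of Verma et al. (2024).

**Linear contextual bandits.** The $\tilde O(\sqrt{dT})$ rate for oblivious contexts is due to Auer (2002) and Chu et al. (2011), and was sharpened by Li et al. (2019). With independent noise it covers equal weights, where history plays no role. For adaptive contexts, Abbasi-Yadkori et al. (2011) obtain $\tilde O(d\sqrt T)$, and Foster and Rakhlin (2020) obtain $\tilde O(\sqrt{NdT})$.

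The closest result is by Jin (2026), who shows that the adaptive rate is $\tilde\Theta(\min\{d,N\}^{1/4}\sqrt{dT})$. This is the equal-weight case of the rate in Theorems 1 and 2. Jin's algorithms aggregate exponentially many experts using their observed rewards. They do not treat gains that are nonlinear, agent-specific functions of the mean utility. Our lower bound adapts Jin's planted Gaussian construction.

**Techniques.** Our tests use a residual recursion of the kind found in online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). Our least-squares objective follows the online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012). Our sampling rule is a rank-weighted form of the log-determinant barrier of Foster et al. (2020). Inverting a covariance taken over the context distribution is an idea used by Neu and Olkhovskaya (2020). Liu et al. (2023) estimate such covariances from past contexts.

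## 2. Problem Setting

**Online fair division.** In round $t\le T$, an item $m_t$ arrives with features $x_{t,n}=\varphi(m_t,n)\in\mathbb R^d$ for $n\in[N]$. The learner, who knows $T$, chooses an agent $n_t$ and observes $y_t=x_t^\top\theta^\star+\varepsilon_t$, where $x_t=x_{t,n_t}$. The noise is $R$-sub-Gaussian given everything that precedes it. We assume $\|x_{t,n}\|\le L$, $\|\theta^\star\|\le S$ and $f_{t,n}:=x_{t,n}^\top\theta^\star\ge0$.

We take $R=L=S=1$. By rescaling, the upper bounds hold in general after multiplication by $\max\{R,LS\}$.

Items are *independent* if each is drawn from an unknown distribution $\nu$, independently of the past. They are *arbitrary* if they may depend on $\theta^\star$ and the past. Verma et al. assume independent items, although their proof covers arbitrary ones.

**Performance measure.** Let $U_t\in\mathbb R^N$ have entries $U_{t,n}=\sum_{s<t}y_s\mathbf 1\{n_s=n\}$. For a goodness function $G$, define the *gain*
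$$g_{t,n}(z)=G(U_t+[z]\mathbf e_n)-G(U_t),$$
where $[z]$ is $z$ clipped to $[0,1]$. The fair regret is
$$\mathfrak R_T=\sum_{t=1}^T\Big(\max_n g_{t,n}(f_{t,n})-g_{t,n_t}(f_{t,n_t})\Big).$$

Fix $\delta\in(0,1)$ and put $\iota=\log(4dNT/\delta)$. The notation $\tilde O$ hides powers of $\iota$. The letters $c,C,C_0,C_1,C_2$ denote positive universal constants, and $\|x\|_M^2=x^\top Mx$.

## 3. Goodness Functions and Their Profiles

The weighted Gini function (Weymark, 1981) is $G(U)=\sum_kw_kU_{(k)}$, where $U_{(1)}\le\dots\le U_{(N)}$ and $w_1\ge\dots\ge w_N\ge0$. Our upper bounds use only the following property.

**Definition 1.** $G$ has *profile* $w$ if, for every $U\in\mathbb R^N$, the agents can be ranked so that, for the agent $n$ of rank $k$, the map $z\mapsto G(U+z\mathbf e_n)$ is non-decreasing and $w_k$-Lipschitz on $[0,1]$.

The Gini function has profile $w$ when agents are ranked from poorest to richest, because raising an agent's utility can only move it to positions of smaller weight. Any coordinatewise non-decreasing Lipschitz function has its sorted Lipschitz constants as a profile.

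In the algorithms and their analysis, we scale $G$ so that $w_1=1$. Given $K\le\min\{d,N\}$, let $c_k$ be the smallest power of $1/2$ that is at least $\max\{w_k,K^{-1/4}\}$. Set
$$W=\Big(\sum_{k\le K}c_k^4\Big)^{1/4},\qquad \kappa_k=W^2/c_k^2 .$$
Since $W^4\le\min\{K,\,16(W_K^4+1)\}$, we have
$$1\le W\le3W_K,\qquad Kc_K^4\le W^4,\qquad 1\le\kappa_k\le K\le d. \tag{1}$$
The $\kappa_k$ take at most $C\iota$ distinct values. We write $c_{t,n}$ and $\kappa_{t,n}$ for the values at the rank of agent $n$ in round $t$.

## 4. Contextual Bandits with History-Dependent Gains

### 4.1 Utility Estimation

Suppose that $n_t$ is drawn from a distribution $p_t$ chosen after seeing $m_t$. Define
$$\Sigma_t=\sum_np_t(n)x_{t,n}x_{t,n}^\top,\qquad M_t=dI+\sum_{s\le t}\Sigma_s,$$
and the parameters
$$D=C_0d\iota^2,\quad \beta=3+\log(8NT^2/\delta),\quad J=1+\lceil\log_2T\rceil,\quad \bar\beta=4J\beta .$$

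**Tests.** Every pair $(s,n)$, whether allocated or not, starts a sequence of tests. With $\kappa=\kappa_{s,n}$ and $r_{s-1}=x_{s,n}$, define for $u\ge s$
$$a_u=\kappa M_u^{-1}r_{u-1},\qquad r_u=r_{u-1}-\Sigma_ua_u .$$
A parameter $\theta$ *passes test $(s,n,t)$* if
$$\Big|\sum_{u=s}^ta_u^\top(x_uy_u-\Sigma_u\theta)\Big|\le\beta\sqrt\kappa\,\|x_{s,n}\|_{M_{s-1}^{-1}}. \tag{2}$$
Let $\mathcal C_t$ be the set of points in the unit ball that pass all tests $(s,n,t')$ with $s\le t'\le t$. These sets are convex and decreasing.

**Estimator.** The Vovk–Azoury–Warmuth prediction at $x$ is
$$x^\top\Big(I+xx^\top+\sum_{s<t}x_sx_s^\top\Big)^{-1}\sum_{s<t}x_sy_s .$$
Let $\hat y_{t,n}$ be its value at $x_{t,n}$, clipped to $[0,1]$. We use
$$\theta_t=\arg\min_{\theta\in\mathcal C_t}\Psi_t(\theta),\qquad \Psi_t(\theta)=d\|\theta\|^2+\sum_{s\le t}\sum_np_s(n)(x_{s,n}^\top\theta-\hat y_{s,n})^2,$$
and set $\theta_t=0$ if $\mathcal C_t$ is empty.

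### 4.2 Arbitrary Items

Given a reference round $\tau<t$, give each agent the score
$$V_{t,n}=g_{t,n}\Big(x_{t,n}^\top\theta_\tau+\bar\beta\sqrt{\kappa_{t,n}}\,\|x_{t,n}\|_{M_\tau^{-1}}\Big). \tag{3}$$
Number the agents by rank. Given $\omega_1\ge\dots\ge\omega_N\ge\omega_{N+1}=0$, let $q_t$ maximize
$$\sum_nq(n)V_{t,n}+\sum_{k:\,\omega_k>\omega_{k+1}}(\omega_k-\omega_{k+1})\log{\det}_k\Big(\sum_{n\le k}q(n)x_{t,n}x_{t,n}^\top\Big) \tag{4}$$
over distributions $q$. Here $\det_k$ is the determinant on the span of $x_{t,1},\dots,x_{t,k}$, taken to be $1$ if that span is trivial. All ties are broken by fixed measurable rules. Put $\gamma=\iota^{5/2}\sqrt{d/T}$.

> **OFD-Rank.** Set $K=\min\{d,N\}$ and $\omega_k=\gamma c_k^4/W^3$ for all $k\le N$. In round $t$:
> 1. Compute the scores (3) with $\tau=t-1$.
> 2. Draw $n_t$ from $p_t=q_t$.
> 3. Observe $y_t$ and compute $\theta_t$.

Each round solves two convex programs of polynomial size.

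**Theorem 1.** *Let $G$ have profile $w$ and let the items be arbitrary. With probability at least $1-\delta$, OFD-Rank satisfies*
$$\mathfrak R_T\le C\,W_{\min\{d,N\}}\sqrt{dT}\,\iota^{5/2}.$$

For $w_k=\rho^{k-1}$ with $\rho<1$, the factor $W_K$ is at most $(1-\rho^4)^{-1/4}$. At $\rho=0.85$, the value used in the experiments of Verma et al., it is below $1.21$.

**Proof outline.** The estimation error exceeds the bonus in (3) by at most $|x^\top v_t^\kappa|$, for vectors satisfying $\sum_t\|v_t^\kappa\|_{\Sigma_t}^2=\tilde O(d/\kappa)$. The choice of $\kappa_k$ makes the bonus equally costly at all ranks. The distribution (4) controls the remaining error at a total cost of $\tilde O(W^{-3}\sum_{k\le K}c_k^4\sqrt{dT})$. Appendix A.1 gives the proof.

The next theorem shows that the dependence on the weights is the right one.

**Theorem 2.** *Let $d,N\ge2$, let $G$ be a weighted Gini function with $w_N>0$, and let $T\ge(2dNw_1/w_N)^{C}$. For every policy, there are a parameter $\theta^\star$ and a randomized adaptive item sequence, with standard Gaussian noise, such that for $K=\min\{d,N\}$,*
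$$\mathbb E\,\mathfrak R_T\ \ge\ c\max_{k\le K}w_kk^{1/4}\sqrt{dT}\ \ge\ \frac{c\,W_K\sqrt{dT}}{(1+\log K)^{1/4}} .$$

Some condition on the small weights is necessary. Giving every item to one agent leaves the others tied at zero, and this has fair regret at most $w_{N-1}T$.

**Proof outline.** We offer a hard $k$-armed problem to the $k$ poorest agents. Occasional extra items keep the accumulated utilities apart, so that each gain is linear over the relevant range. Appendix A.2 gives the proof.

### 4.3 Independent Items

If $\lceil N^{2/3}\rceil>d$, our second algorithm simply runs OFD-Rank. Assume otherwise, and put $K=\lceil N^{2/3}\rceil$. We apply the barrier only to the first $K$ ranks and probe a shortlist of at most $K$ other agents.

Divide time into blocks of $B=\lceil T^{1/4}\rceil$ rounds. For $t$ in block $i\ge2$, put $\tau=\tau(t)=(i-2)B$. Let $\bar U_t$ be $U_t$ with each entry rounded to the nearest multiple of $1/(NT)$ and clipped to $[-T^2,T^2]$. The algorithm computes all gains and ranks from $\bar U_t$. It also uses an upper confidence function $h_\tau$, defined below from the first $\tau$ rounds.

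> **OFD-Shortlist.** Set $\omega_k=\gamma c_k^4/W^3$ for $k\le K$ and $\omega_k=0$ otherwise. Maintain the estimator of Section 4.1 throughout. Allocate uniformly at random in block 1. In each later round:
> 1. Compute (3) with $\tau=\tau(t)$, then $q_t$ and $\bar V_t=\sum_nq_t(n)V_{t,n}$.
> 2. Call $n$ a *contender* if its rank exceeds $K$ and $g_{t,n}(h_\tau(x_{t,n}))\ge\bar V_t$. Let $H_t$ contain the $K$ contenders with the largest such values, or all of them if there are fewer.
> 3. Allocate to each $n\in H_t$ with probability $1/(2K)$; call this a *probe*. With the remaining probability, draw $n_t$ from $q_t$.

**The second estimator.** Call $x$ *$\tau$-light* if $\|x\|_{M_\tau^{-1}}^2\le dD/T$. Let $\chi_t$ indicate that round $t$ is a probe and that $x_t$ is $\tau(t)$-light.

Steps 1 and 2 define a shortlist $H_\tau(m,U)$ for every item $m$ and grid state $U$, using only the first $\tau$ rounds. Put
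$$\Gamma_\tau(m,U)=\frac1{2K}\sum_{\substack{n\in H_\tau(m,U)\\ \varphi(m,n)\text{ is }\tau\text{-light}}}\varphi(m,n)\varphi(m,n)^\top .$$
We replay the previous block's items in the current state to form
$$A_t=\frac1B\sum_{s=\tau+1}^{\tau+B}\Gamma_\tau(m_s,\bar U_t)+\frac{M_\tau}{DT}.$$
For $x$ in the unit ball, define
$$\lambda_s(x)=\frac1{1+\|x\|^2_{A_s^{-1}}},\qquad \alpha_s(x)=\lambda_s(x)\chi_s\,x^\top A_s^{-1}x_s,\qquad \Pi_t(x)=T^{2/3}+\sum_{s\le t}\lambda_s(x),$$
with $\lambda_s=\alpha_s=0$ in block 1. If $x$ is $\tau$-light, let
$$h_\tau(x)=x^\top\theta_\tau+\frac1{\Pi_\tau(x)}\sum_{s\le\tau}\alpha_s(x)(y_s-x_s^\top\theta_\tau)+C_1\sqrt{\frac{\iota}{\Pi_\tau(x)}}. \tag{5}$$
Otherwise let $h_\tau(x)=x^\top\theta_\tau+\sqrt D\|x\|_{M_\tau^{-1}}$.

**Theorem 3.** *Let $G$ have profile $w$, let the items be independent, and let $T\ge(C_2d\iota)^{40}$. With probability at least $1-\delta$, OFD-Shortlist satisfies*
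$$\mathfrak R_T\le C\,W_{\min\{d,\lceil N^{2/3}\rceil\}}\sqrt{dT}\,\iota^{5/2}\le 2C\,w_1\min\{d^{1/4},N^{1/6}\}\sqrt{dT}\,\iota^{5/2}.$$

We have not optimized the exponent $40$. Theorem 1 applies at shorter horizons.

**Proof outline.** If the best agent is in the first $K$ ranks or on the shortlist, we argue as in Theorem 1. Otherwise its advantage is controlled by the average confidence width on the shortlist. The space of item-agent pairs has total mass $N$, and probes have density at most $1/(2K)$ on it. Integrating $\log\Pi_t$ over this space bounds the sum of the widths by $\tilde O(\sqrt{dTN/K})$. The costs $K^{1/4}$ and $\sqrt{N/K}$ agree at $K=N^{2/3}$. Appendix A.3 gives the proof.

## 5. Conclusion

For arbitrary items, the optimal fair regret is determined by the $\ell_4$ norm of the leading Gini weights. For independent items, only $N^{2/3}$ of these weights need to enter the bound. Our lower bound uses adaptive items, so we do not know whether the exponent $1/6$ in Theorem 3 is optimal. Shortening the horizon required by that theorem is also open.

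## Appendix A. Regret Analysis

Let $\mathcal F_t$ be the history through round $t$. Lemmas 1–3 hold for any rule that chooses $p_t$ and the ranks from $\mathcal F_{t-1}$ and $m_t$.

**Lemma 1.** *With probability at least $1-\delta/4$, we have $\max_t|\varepsilon_t|\le C\sqrt\iota$ and $\Psi_T(\theta^\star)\le D$.*

*Proof.* The first claim fails with probability at most $\delta/12$ by a union bound.

Let $o_t$ be the unclipped prediction at $x_t$ minus $x_t^\top\theta^\star$. The forecaster's cumulative square loss exceeds that of $\theta^\star$ by at most $1+d\log(1+T)\max_ty_t^2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). Hence
$$\sum_t o_t^2-2\sum_t o_t\varepsilon_t\le Cd\iota^2 .$$
The process $\exp(\frac12\sum o_t\varepsilon_t-\frac18\sum o_t^2)$ is a supermartingale. So, except with probability $\delta/12$, we have $2\sum o_t\varepsilon_t\le\frac12\sum o_t^2+C\iota$, and therefore $\sum o_t^2\le Cd\iota^2$.

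The clipped squared error $X_t$ lies in $[0,\min\{1,o_t^2\}]$. Let $\bar X_t=\mathbb E[X_t\mid\mathcal F_{t-1},m_t]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp(\sum(\bar X_t/2-X_t))$ is a supermartingale. Thus $\sum\bar X_t\le2\sum X_t+C\iota$, except with probability $\delta/12$. Finally, $\Psi_T(\theta^\star)\le d+\sum\bar X_t$. ∎

**Lemma 2.** *With probability at least $1-\delta/4$, we have $\theta^\star\in\mathcal C_T$.*

*Proof.* Fix a test with $x_{s,n}\ne0$, and put $b=\sqrt\kappa\|x_{s,n}\|_{M_{s-1}^{-1}}$. Since $\kappa\le d$,
$$Y_u:=\kappa M_u^{-1/2}\Sigma_uM_u^{-1/2}\quad\text{satisfies}\quad0\preceq Y_u\preceq I .$$
We have $M_u^{-1/2}r_u=(I-Y_u)M_u^{-1/2}r_{u-1}$ and $(I-Y_u)^2\preceq I-Y_u$. Therefore
$$\|r_u\|^2_{M_u^{-1}}+\kappa^{-1}\|a_u\|_{\Sigma_u}^2\le\|r_{u-1}\|^2_{M_u^{-1}}\le\|r_{u-1}\|^2_{M_{u-1}^{-1}} .$$
It follows that $\sum_u\|a_u\|^2_{\Sigma_u}\le b^2$ and $|a_u^\top x_u|\le\kappa\|r_{u-1}\|_{M_u^{-1}}/\sqrt d\le b$.

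Condition on $\mathcal F_{u-1}$ and $m_u$, which determine $a_u$. Let $Z=\pm a_u^\top x_u/b\in[-1,1]$. Using $e^z\le1+z+z^2$ for $z\le3/2$,
$$\mathbb Ee^{Zy_u}\le\mathbb Ee^{Zx_u^\top\theta^\star+Z^2/2}\le\exp\big(\pm a_u^\top\Sigma_u\theta^\star/b+3\|a_u\|^2_{\Sigma_u}/b^2\big).$$
So the sum in (2) at $\theta^\star$, divided by $\pm b$, has exponential moment at most $e^3$. The test fails with probability at most $2e^{3-\beta}$, and there are at most $NT^2$ tests. ∎

Let $\mathcal E$ be the event on which both lemmas hold, and put $\psi_t=\Psi_t(\theta_t)$. The function $\Psi_t$ has Hessian $2M_t$ and increases with $t$, while $\mathcal C_t$ decreases. On $\mathcal E$, optimality of $\theta_t$ therefore gives, for $t\le t'$,
$$\|\theta_{t'}-\theta_t\|^2_{M_t}\le\psi_{t'}-\psi_t,\qquad \|\theta^\star-\theta_t\|^2_{M_t}\le D,\qquad 0\le\psi_t\le D. \tag{6}$$
Also, $\operatorname{tr}(M_{t-1}^{-1}\Sigma_t)\le1$, and $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Hence
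$$\sum_t\operatorname{tr}(M_{t-1}^{-1}\Sigma_t)\le2\log\frac{\det M_T}{\det M_0}\le2d\iota. \tag{7}$$

The next lemma splits the estimation error. The vectors it provides may depend on the future; they are used only in pathwise inequalities.

**Lemma 3.** *On $\mathcal E$ there are vectors $v_s^\kappa$, one for each round $s$ and each value $\kappa$ among the $\kappa_k$, such that for all $s,n$ and $\kappa=\kappa_{s,n}$,*
$$|x_{s,n}^\top(\theta_{s-1}-\theta^\star-v_s^\kappa)|\le\bar\beta\sqrt\kappa\,\|x_{s,n}\|_{M_{s-1}^{-1}}. \tag{8}$$
*Moreover, $E_s:=\sum_\kappa\kappa\|v_s^\kappa\|^2_{\Sigma_s}$ satisfies $\sum_sE_s\le Cd\iota^5$.*

*Proof.* Fix $\kappa$ and put $L_u=I-\kappa\Sigma_uM_u^{-1}$, so that $r_t=L_t\cdots L_sx_{s,n}$. For each $s$, define
$$t_0=s-1,\qquad t_j=\min\{T,\,2^{j-1}\lceil s/2^{j-1}\rceil\}\quad(1\le j\le J).$$
Then $t_J=T$. With the convention $\theta_{t_{J+1}}=\theta^\star$, and with empty products equal to $I$, set
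$$v_s^\kappa=\sum_{j=0}^Jv_{s,j},\qquad v_{s,j}=(L_{t_j}\cdots L_s)^\top(\theta_{t_j}-\theta_{t_{j+1}}).$$
Telescoping gives
$$x_{s,n}^\top(\theta_{s-1}-\theta^\star-v_s^\kappa)=\sum_{j<J}(r_{t_j}-r_{t_{j+1}})^\top(\theta_{t_{j+1}}-\theta^\star).$$
Here $r_{t_j}-r_{t_{j+1}}=\sum_{t_j<u\le t_{j+1}}\Sigma_ua_u$. Both $\theta_{t_{j+1}}$ and $\theta^\star$ satisfy (2) at times $t_j$ and $t_{j+1}$. So each term is at most four times the right side of (2) in absolute value. This proves (8).

For the second claim, fix $t$ and a vector $z$, and let $z_s=(L_t\cdots L_s)^\top z$ for $s\le t+1$. For $s\le t$, we have $M_s^{1/2}z_s=(I-Y_s)M_s^{1/2}z_{s+1}$. Since $(I-Y_s)^2(I+Y_s)\preceq I$,
$$\|z_s\|^2_{M_s}+\kappa\|z_s\|^2_{\Sigma_s}\le\|z_{s+1}\|^2_{M_s}.$$
Sum over $s\le t$, using that $M_s$ increases. The term $s=t+1$ is bounded using $\kappa\Sigma_{t+1}\preceq M_t$. We obtain
$$\kappa\sum_{s\le\min\{t+1,T\}}\|z_s\|^2_{\Sigma_s}\le2\|z\|^2_{M_t}. \tag{9}$$

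Now fix $j<J$ and group the rounds $s$ by the value of $t_j$. This value determines $t_{j+1}$, and different groups have disjoint intervals $(t_j,t_{j+1}]$. Applying (9) to each group, followed by (6), gives $\kappa\sum_s\|v_{s,j}\|^2_{\Sigma_s}\le2D$. The same holds for $j=J$ by the middle inequality of (6). Hence $\kappa\sum_s\|v_s^\kappa\|^2_{\Sigma_s}\le2(J+1)^2D$. Summing over $\kappa$ finishes the proof. ∎

**Lemma 4.** *Let $q$ maximize (4), omit the subscript $t$, and put $\Sigma(q)=\sum_nq(n)x_nx_n^\top$. For every agent $n$ and vector $v$,*
$$V_n+2\sqrt{\omega_n}\,|x_n^\top v|\le\sum_jq(j)V_j+\sum_{k\le\min\{d,N\}}\omega_k+\|v\|^2_{\Sigma(q)} .$$

*Proof.* The objective is upper semicontinuous and is finite at the uniform distribution. So a maximizer exists, and each matrix $S_k=\sum_{j\le k}q(j)x_jx_j^\top$ appearing in (4) is invertible on the corresponding span.

Put $\ell_n=\sum_{k\ge n}(\omega_k-\omega_{k+1})\|x_n\|^2_{S_k^{-1}}$, omitting terms with zero coefficient. The derivative towards the point mass at $n$ is nonpositive. Thus
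$$V_n+\ell_n-\sum_jq(j)V_j\le\sum_k(\omega_k-\omega_{k+1})\min\{k,d\}=\sum_{k\le\min\{d,N\}}\omega_k .$$
For each retained $k\ge n$, Cauchy–Schwarz gives $(x_n^\top v)^2\le\|x_n\|^2_{S_k^{-1}}\|v\|^2_{\Sigma(q)}$. Hence $\omega_n(x_n^\top v)^2\le\ell_n\|v\|^2_{\Sigma(q)}$, and so $2\sqrt{\omega_n}|x_n^\top v|\le\ell_n+\|v\|^2_{\Sigma(q)}$. ∎

### A.1 Proof of Theorem 1

Work on $\mathcal E$, with $\tau=t-1$. Write $\bar V_t=\sum_nq_t(n)V_{t,n}$ and $g^\circ_{t,n}=g_{t,n}(f_{t,n})$. With $\kappa=\kappa_{t,n}$, define
$$u_{t,n}=\sqrt\kappa\,v_t^\kappa,\qquad \xi_{t,n}=c_{t,n}|x_{t,n}^\top v_t^\kappa|=\frac{c_{t,n}^2}{W}|x_{t,n}^\top u_{t,n}| .$$
Then $\|u_{t,n}\|^2_{\Sigma_t}\le E_t$ and $\sum_np_t(n)\xi_{t,n}^2\le E_t$.

The gain $g_{t,n}$ is non-decreasing and $c_{t,n}$-Lipschitz, so (8) yields
$$-\xi_{t,n}\le V_{t,n}-g^\circ_{t,n}\le2\bar\beta W\|x_{t,n}\|_{M_\tau^{-1}}+\xi_{t,n}. \tag{10}$$
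Let $\mathrm{err}_t$ be the $p_t$-average of the right side. By Cauchy–Schwarz, (7) and Lemma 3,
$$\sum_t\mathrm{err}_t\le CW\sqrt{dT}\,\iota^{5/2}. \tag{11}$$

Apply Lemma 4 with $v=\frac12\sqrt{W/\gamma}\,u_{t,n}$. Its left side becomes $V_{t,n}+\xi_{t,n}$, and $\sum_{k\le K}\omega_k=\gamma W$. Thus, for every $n$,
$$g^\circ_{t,n}\le\bar V_t+\gamma W+\frac{WE_t}{4\gamma}. \tag{12}$$
Combining (10)–(12) gives
$$\sum_t\Big(\max_ng^\circ_{t,n}-\sum_np_t(n)g^\circ_{t,n}\Big)\le\gamma WT+\frac{CWd\iota^5}{\gamma}+\sum_t\mathrm{err}_t\le CW\sqrt{dT}\,\iota^{5/2}.$$
Gains lie in $[0,1]$. By Azuma's inequality, $\mathfrak R_T$ exceeds the left side by at most $C\sqrt{T\iota}$, except with probability $\delta/8$. The theorem follows from $W\le3W_K$. ∎

### A.2 Proof of Theorem 2

Notation introduced in this subsection is local to it. The second inequality of the theorem follows from $W_K^4\le(\max_{k\le K}kw_k^4)\sum_{k\le K}1/k$. For the first, it suffices to treat a fixed $k\le K-1$, since replacing $K$ by $K-1$ loses at most a factor $2^{1/4}$. Put $r=d-1\ge k$.

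**Step 1: an auxiliary bandit.** We use a version of the construction of Jin (2026), with an added random sign and a known arm. For a small constant $\eta\in(0,1]$, set
$$m=\max\Big\{1,\Big\lfloor\frac r{128\sqrt k}\Big\rfloor\Big\},\quad \ell=\Big\lfloor\frac T{2m}\Big\rfloor,\quad \varrho=\frac1{\sqrt m},\quad \Delta=\eta\sqrt{\frac k\ell},\quad s=\frac{\Delta}{\varrho r}.$$
Since $r/(256\sqrt k)\le m\le r/\sqrt k$ and $m\ell\ge T/4$,
$$\Delta\ge c\eta k^{1/4}\sqrt{d/T},\qquad \ell s^2\le\eta^2/m,\qquad s\le2/\sqrt T,\qquad \Delta\ge s\sqrt r .$$

Draw $\vartheta\sim\mathcal N(0,I_r)$. There are $m$ stages of $\ell$ rounds each. At the start of a stage, let the posterior of $\vartheta$ be $\mathcal N(\mu,Q^{-1})$, and put $\xi=Q^{1/2}(\vartheta-\mu)$. Draw a hidden label $(i^\circ,\sigma)$ uniformly from $[k]\times\{\pm1\}$, and draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_k$. Reveal the matrix $Z$ with rows
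$$z_i=\zeta_i\quad(i\ne i^\circ),\qquad z_{i^\circ}=\sigma\varrho\,\xi+\sqrt{1-\varrho^2}\,\zeta_{i^\circ}.$$
Put $z_0=0$. Arm $i\in\{0,\dots,k\}$ has mean $a_i=s\,z_i^\top\xi$.

In each round, the learner chooses an arm $A$ and a factor $\phi\in[0,1]$. It observes $\phi a_A$ plus standard Gaussian noise and incurs regret $\max_ia_i-a_A$. The label is revealed when the stage ends. If $m\ge2$, the next posterior is therefore Gaussian, with precision
$$Q'=\frac{Q}{1-\varrho^2}+s^2\sum_t\phi_t^2\,Q^{1/2}z_{A_t}z_{A_t}^\top Q^{1/2}. \tag{13}$$

**Step 2: its regret.** Given the past, $Z$ has independent standard Gaussian entries and is independent of the label. Moreover, $\xi=\sigma\varrho z_{i^\circ}+\xi_0$, where $\xi_0\sim\mathcal N(0,(1-\varrho^2)I)$ is independent of both. Since $a_0=0$,
$$\mathbb E\max_ia_i\ge\mathbb E[\mathbf 1\{\sigma=1\}a_{i^\circ}]=\Delta/2 .$$
For the arm $A$ played in any given round,
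$$\mathbb Ea_A=s\,\mathbb E[z_A^\top\xi_0]+s\varrho\,\mathbb E[\sigma z_A^\top z_{i^\circ}].$$
The first term vanishes if $m=1$. Otherwise it is at most $s\sqrt{2r\log(k+1)}\le\Delta/8$, because $\log(k+1)\le\sqrt k$.

For the second term, condition on $(Z,\xi_0)$. Let $P_{i,\sigma}$ be the law of the stage under label $(i,\sigma)$. Let $P_0$ be its law when the means are $s\,z_j^\top\xi_0$. The chain rule gives
$$\frac1{2k}\sum_{i,\sigma}\mathrm{KL}(P_0\|P_{i,\sigma})\le\frac{s^2\varrho^2}{2k}\,\mathbb E_0\sum_t\|Zz_{A_t}\|^2\le\frac{\eta^2\|Z\|^4}{2r^2},$$
where $\|Z\|$ is the operator norm. Under $P_0$, the quantity $\sigma z_A^\top z_i$ averages to zero over $\sigma$. Its absolute value is at most $\|Z\|^2$. By Pinsker's and Jensen's inequalities, the second term is at most $s\varrho\,\eta\,\mathbb E\|Z\|^4/r$.

The standard Gaussian matrix bound $\mathbb E\|Z\|^4\le Cr^2$ for $k\le r$ makes this at most $\Delta/8$ when $\eta$ is small. So the total regret $X$ of any auxiliary learner satisfies
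$$\mathbb EX\ge m\ell\Delta/4\ge T\Delta/16,\qquad (\mathbb EX^2)^{1/2}\le CTsr\le CT\Delta\sqrt d. \tag{14}$$
The second bound uses $|a_i|\le s\|Z\|\|\xi\|$.

**Step 3: boundedness.** Diagonalizing $Q$ shows that, given the past, $\mathbb E\max_iz_i^\top Qz_i\le C\log(2k)\operatorname{tr}Q$. By (13), each of the at most $m-1$ updates multiplies $\mathbb E\operatorname{tr}Q$ by at most
$$(1-1/m)^{-1}\big(1+C\eta^2\log(2k)/m\big).$$
For small $\eta$, this gives $\mathbb E\operatorname{tr}Q\le er(2k)^{C\eta^2}\le6d^2$ in every stage. Also, $\mathbb E\|\mu\|^2\le\mathbb E\|\vartheta\|^2\le d$.

Let $\mathcal G$ be the event that $\|\vartheta\|$, and $\|Q^{1/2}\|,\|\mu\|,\|Z\|$ in all stages, are at most $T^{1/20}$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le Cd^3T^{-1/10}$. Put $b=T^{-1/3}$ and
$$\theta^\star=\tfrac12(T^{-1/20}\vartheta,\,1),\qquad x^{(i)}=2\big(T^{1/20}sQ^{1/2}z_i,\ b-s\,z_i^\top Q^{1/2}\mu\big).$$
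On $\mathcal G$ we have $|a_i|\le4T^{-7/20}\le b$. Hence $\|\theta^\star\|\le1$, $\|x^{(i)}\|\le6b$, and $x^{(i)\top}\theta^\star=a_i+b\in[0,2b]$.

**Step 4: the fair division instance.** Put $\Upsilon=w_1/w_N$. Call two agents *close* if their accumulated utilities differ by at most $2\Upsilon b$. There are two kinds of rounds.

- If no two agents are close, play a *main round*. The agent of rank $j$ has features $(w_k/w_j)x^{(j)}$ if $j\le k$, and $(w_k/w_j)x^{(0)}$ otherwise. These have norm at most $6\Upsilon b\le1$.
- Otherwise play a *separating round*. One agent from a close pair, chosen by a fixed rule, has features $(0,\dots,0,1)$. All other agents have zero features.

Use zero features once $m\ell$ main rounds are complete or a bound defining $\mathcal G$ fails. If $\|\vartheta\|>T^{1/20}$, also replace $\theta^\star$ by $0$.

In a main round, adding an expected utility cannot change the ranking. An agent representing arm $i$ therefore has gain exactly $w_k(a_i+b)$. Up to a known shift, its observed utility is an auxiliary observation, with $\phi=w_k/w_j$ when $j\le k$. Separating rounds carry no information about $\vartheta$.

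The policy thus defines an auxiliary learner, which simulates the separating rounds itself. This learner switches to arm $0$ if round $T$ is passed or a bound on $Q,\mu,Z$ fails. Let $\mathcal G'$ be the event that $\mathcal G$ holds and at most $T/2$ rounds are separating. On $\mathcal G'$, we have $\mathfrak R_T\ge w_kX$.

**Step 5: separating rounds are rare.** We may assume $\mathbb E\mathfrak R_T\le w_kT\Delta$, since otherwise we are done. This is at most $2w_1d\sqrt T$. Ignoring the designated agent in a separating round costs at least $w_N/2$, so it happens at most $4\Upsilon d\sqrt T$ times in expectation.

In any round, remove from the list of close pairs those that contain the recipient. Then add the close pairs that contain it after the allocation. Because the noise is Gaussian, at most $2N\Upsilon b$ pairs are added in expectation. Every separating round in which the designated agent is chosen removes at least one pair. So there are at most $N^2+2TN\Upsilon b$ such rounds in expectation.

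Markov's inequality now gives
$$\mathbb P(\mathcal G'^c)\le Cd^3T^{-1/10}+CdN^2\Upsilon T^{-1/3}.$$
By (14), Cauchy–Schwarz and the condition on $T$,
$$\mathbb E\mathfrak R_T\ge w_kT\Delta\Big(\tfrac1{16}-C\sqrt{d\,\mathbb P(\mathcal G'^c)}\Big)\ge\frac{w_kT\Delta}{32}\ge c\,w_kk^{1/4}\sqrt{dT}.$$
This is an average over $\vartheta$, so some fixed $\vartheta$ achieves it. ∎

### A.3 Proof of Theorem 3

If $\lceil N^{2/3}\rceil>d$, apply Theorem 1. Otherwise $N\le d^{3/2}$. For $t>B$, put
$$\bar\Gamma_t=\mathbb E_{m\sim\nu}\,\Gamma_{\tau(t)}(m,\bar U_t)=\mathbb E[\chi_tx_tx_t^\top\mid\mathcal F_{t-1}].$$
Both $A_t$ and $\bar\Gamma_t$ are $\mathcal F_{t-1}$-measurable.

**Lemma 5.** *With probability at least $1-\delta/8$, for all $t>B$,*
$$0\preceq A_t-\bar\Gamma_t\preceq2M_{\tau(t)}/(DT).$$

*Proof.* Fix a block and a grid state $U$, and condition on $\mathcal F_\tau$. The matrices $TM_\tau^{-1/2}\Gamma_\tau(m_s,U)M_\tau^{-1/2}$, for $\tau<s\le\tau+B$, are independent and identically distributed. Their entries are bounded by $dD$.

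Apply Hoeffding's inequality with a union bound over entries, blocks and the $(2NT^3+1)^N$ grid states. Every empirical mean is then within $Cd^2D\sqrt{N\iota/B}$ of its expectation in operator norm. This is at most $1/D$, since $B\ge(C_2d\iota)^{10}$. The claim follows by taking $U=\bar U_t$. ∎

**Lemma 6.** *Outside a further event of probability $\delta/8$, the following holds on $\mathcal E$ and the event of Lemma 5. For all $t>B$ and $n$, with $x=x_{t,n}$ and $\tau=\tau(t)$,*
$$0\le h_\tau(x)-x^\top\theta^\star\le\begin{cases}2C_1\sqrt{\iota/\Pi_\tau(x)}&\text{if $x$ is $\tau$-light,}\\[2pt] 2\sqrt{T/d}\,\|x\|^2_{M_\tau^{-1}}&\text{otherwise.}\end{cases}$$

*Proof.* The second case follows from (6) and $\|x\|_{M_\tau^{-1}}>\sqrt{dD/T}$.

For the first case, $x_{t,n}$ is independent of $\mathcal F_\tau$. It therefore suffices to treat fixed $x$ and $\tau$, with failure probability $\delta/(8NT)$. Write $e=\theta_\tau-\theta^\star$, $\Pi=\Pi_\tau(x)$ and $F_s=A_s-\bar\Gamma_s$. Sums below run over $B<s\le\tau$.

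The error of (5) without its bonus, multiplied by $\Pi$, equals
$$\sum_s\alpha_s\varepsilon_s+T^{2/3}x^\top e+\sum_s\lambda_sx^\top A_s^{-1}F_se+\sum_s\zeta_s^\top e, \tag{15}$$
where $\zeta_s=\mathbb E[\alpha_sx_s\mid\mathcal F_{s-1}]-\alpha_sx_s$. Since $A_s\succeq M_{\tau(s)}/(DT)$, we always have $|\alpha_s|\le\chi_s\|x_s\|_{A_s^{-1}}\le D\sqrt d$. We bound the four terms in turn, using the condition on $T$.

*First term.* Lemma 5 gives $\mathbb E[\alpha_s^2\mid\mathcal F_{s-1}]\le\lambda_s^2\|x\|^2_{A_s^{-1}}\le\lambda_s$. By Azuma's inequality,
$$v:=1+\sum_s\alpha_s^2\le\sum_s\lambda_s+CdD^2\sqrt{T\iota}\le\Pi .$$
The scalar self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) states that $(\sum_s\alpha_s\varepsilon_s)^2\le2v\log(\sqrt v/\delta')$ with probability at least $1-\delta'$. So this term is at most $C\sqrt{\iota\Pi}$ in absolute value.

*Second term.* By lightness and (6), its absolute value is at most $D\sqrt d\,T^{1/6}\le T^{1/3}\le\sqrt\Pi$.

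*Third term.* We have $0\preceq F_s\preceq A_s$ and $F_s\preceq2M_\tau/(DT)$. Hence $|x^\top A_s^{-1}F_se|\le\|x\|_{A_s^{-1}}\sqrt{2/T}$. The absolute value of the term is thus at most $\sqrt{2/T}\sum_s\sqrt{\lambda_s}\le\sqrt{2\Pi}$.

*Fourth term.* Take a $T^{-2}$-net of the ball of radius $2$, with at most $\exp(Cd\iota)$ points. For each net point $e'$, the variables
$$\zeta_s^\top e'\cdot\mathbf 1\{\|e'\|_{M_{\tau(s)}}\le2\sqrt D\}$$
are martingale differences bounded by $4dD^2/\sqrt T$. Azuma's inequality bounds all their sums simultaneously by $CdD^2\sqrt{d\iota}$ in absolute value. For the net point nearest to $e$, every indicator equals one by (6). Replacing $e$ by this point changes $\sum_s\zeta_s^\top e$ by at most $2D\sqrt d/T$. So the term is at most $T^{1/3}\le\sqrt\Pi$ in absolute value.

Thus (15) has absolute value at most $C_1\sqrt{\iota\Pi}$ for a universal constant $C_1$. ∎

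We now work on all the events above. The state is never clipped, by Lemma 1. Since $|G(U)-G(U')|\le\|U-U'\|_1$, rounding changes the total regret by at most $2$. We may therefore analyze the gains computed from $\bar U_t$.

**Step 1: the delay is harmless.** Call a round $t>B$ *calm* if $\operatorname{tr}(M_\tau^{-1}(M_t-M_\tau))\le1/d$. If a block contains a round that is not calm, then $\log\det M$ grows by at least $1/(2d)$ over that block and the preceding one. By (7), there are at most $4d^2\iota$ such blocks. Together with block 1, they cost at most $Cd^2\iota B\le\sqrt T$.

In calm rounds, replace $v_t^\kappa$ by $v_t^\kappa+\theta_\tau-\theta_{t-1}$, and redefine $E_t,u_{t,n},\xi_{t,n}$ accordingly. Then (8) holds with $\theta_\tau,M_\tau$ in place of $\theta_{t-1},M_{t-1}$. By (6) and $\kappa\le d$, the calm rounds of block $i$ satisfy
$$\kappa\sum_t\|\theta_\tau-\theta_{t-1}\|^2_{\Sigma_t}\le\kappa\,(\psi_{\min\{iB,T\}}-\psi_\tau)\sum_t\operatorname{tr}(M_\tau^{-1}\Sigma_t)\le\psi_{\min\{iB,T\}}-\psi_\tau .$$
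These bounds sum to at most $2D$ over all blocks. So $\sum E_t\le Cd\iota^5$ still holds over calm rounds. In these rounds we also have $M_{t-1}\preceq2M_\tau$, so (10) and (11) remain valid for them.

**Step 2: regret in a calm round.** Define
$$\mathrm{slack}_t=\frac{c_K}{K}\sum_{n\in H_t}\big(h_\tau(x_{t,n})-f_{t,n}\big)\ge0 .$$
We bound $g^\circ_{t,n}-\bar V_t$ in four cases.

1. *The rank of $n$ is at most $K$.* Since $\Sigma(q_t)\preceq2\Sigma_t$, the proof of (12) gives the bound $\gamma W+WE_t/(2\gamma)$.
2. *$n\in H_t$.* Lemma 4 with $v=0$ gives $V_{t,n}\le\bar V_t+\gamma W$. Since $p_t(n)\ge1/(2K)$, (1) gives $\xi_{t,n}\le c_K^2\sqrt{2KE_t}/W\le W\sqrt{2E_t}$. By (10), the bound is $\gamma W+W\sqrt{2E_t}$.
3. *$n$ is a contender outside $H_t$.* Then $|H_t|=K$, and
$$g^\circ_{t,n}\le\frac1K\sum_{j\in H_t}g_{t,j}(h_\tau(x_{t,j}))\le\mathrm{slack}_t+\frac1K\sum_{j\in H_t}g^\circ_{t,j}.$$
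The bound is that of case 2 plus $\mathrm{slack}_t$.
4. *Any other agent.* Here $g^\circ_{t,n}\le g_{t,n}(h_\tau(x_{t,n}))<\bar V_t$.

On the other hand, the definition of a contender and (10) give
$$\bar V_t-\sum_np_t(n)g^\circ_{t,n}\le\tfrac12\mathrm{slack}_t+\mathrm{err}_t .$$
Adding these bounds and summing over calm rounds,
$$\sum_t\Big(\max_ng^\circ_{t,n}-\sum_np_t(n)g^\circ_{t,n}\Big)\le CW\sqrt{dT}\,\iota^{5/2}+\tfrac32\sum_t\mathrm{slack}_t. \tag{16}$$

**Step 3: the total slack.** By Lemma 6 and (7), features that are not light contribute at most
$$4\sqrt{T/d}\sum_{t\text{ calm}}\operatorname{tr}(M_{\tau(t)}^{-1}\Sigma_t)\le C\sqrt{dT}\,\iota .$$

For light features, define $\mu_t(\cdot)=\mathbb P(\chi_t=1,\ x_t\in\cdot\mid\mathcal F_{t-1})$. Let $\bar\nu$ be the sum over $n$ of the laws of $\varphi(m,n)$ under $m\sim\nu$. This measure has mass $N$ and does not depend on $t$. The probing rule and Lemma 5 give
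$$\mu_t\le\frac{\bar\nu}{2K},\qquad \int\lambda_t^{-1}\,d\mu_t\le1+\operatorname{tr}(A_t^{-1}\bar\Gamma_t)\le2d .$$
For every $x$, we have $\Pi_t(x)\le\Pi_{\tau(t)}(x)+2B\le2\Pi_{\tau(t)}(x)$. Therefore
$$\sum_{t>B}\frac{\lambda_t(x)}{\Pi_{\tau(t)}(x)}\le2\log\frac{\Pi_T(x)}{\Pi_0(x)}\le2\iota .$$
By Cauchy–Schwarz,
$$\sum_{t>B}\int\Pi_{\tau(t)}^{-1/2}\,d\mu_t\le\sqrt{2dT}\,\Big(\frac1{2K}\int\sum_{t>B}\frac{\lambda_t}{\Pi_{\tau(t)}}\,d\bar\nu\Big)^{1/2}\le\sqrt{\frac{2dTN\iota}{K}} .$$

By Lemma 6, the light part of $\mathrm{slack}_t$ is at most
$$\frac{2C_1c_K\sqrt\iota}{K}\sum_{n\in H_t,\ x_{t,n}\text{ light}}\Pi_\tau(x_{t,n})^{-1/2}.$$
This variable always lies in $[0,1]$. Its mean given $\mathcal F_{t-1}$ is $4C_1c_K\sqrt\iota\int\Pi_\tau^{-1/2}d\mu_t$. So, by Azuma's inequality, except with probability $\delta/8$,
$$\sum_{t\text{ calm}}\mathrm{slack}_t\le C\big(1+c_K\sqrt{N/K}\big)\sqrt{dT}\,\iota .$$
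Since $N\le K^{3/2}$, (1) gives $c_K\sqrt{N/K}\le c_KK^{1/4}\le W$.

Substitute this into (16), and pass to the realized regret by Azuma's inequality as in Appendix A.1. The failure probabilities sum to $2\cdot\delta/4+4\cdot\delta/8=\delta$. Finally, $W\le3W_K$ and $W_K\le w_1K^{1/4}$ give the two stated bounds. ∎
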